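# Energy and universality of nonlinear graph framelet convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearized framelet convolutions with symmetric weights are discretized gradient flows. In this work, we determine how much of this picture survives when the activation is restored inside each frequency band. For the one-scale Haar system with scalar low-pass weight $w_0\ge2$ and high-pass weight $w_1$, a decreasing energy exists for all graphs and all monotone nonexpansive activations if and only if $w_0w_1\ge-4/\sin^2(1/2)$. We then prove a dichotomy for nondegenerate symmetric weight matrices. If the band weights agree up to positive column scalings, an energy always exists. Otherwise, at large gain, one fixed tanh network simulates every bounded-degree Boolean network on a suitable unweighted graph of bounded degree. It then has attracting cycles of exponential length, and its long-run behavior is PSPACE-hard to predict.

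## 1 Introduction

Graph neural networks (GNNs) learn node representations by repeatedly mixing features along edges [9]. Framelet-based models [1, 3, 19] first split the features into one low-pass and several high-pass bands. The spatial framelet convolution [1] propagates each band with its own weight matrix, applies an activation, and reconstructs the signal.

One way to understand such a model at large depth is to find a quantity that every layer decreases. Following [2], Han, Shi, Shao and Gao [7] showed that the linearized framelet convolution with symmetric weights discretizes a gradient flow. They traced its flexibility to the separate band weights, and argued that activations leave their conclusions intact. The latter rests on [7, Theorem 2], in which the activation is applied to the whole gradient. That theorem does not cover the framelet convolution itself, where the activation sits inside the bands.

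In this paper, we show that separate band weights and activations are compatible with an energy only within sharp limits. Our contributions are as follows.

- We construct an energy that allows band weights of opposite signs, and we give an example showing that its range of validity is exactly optimal for scalar weights with $w_0\ge 2$ (Theorem 1).
- We classify the nondegenerate symmetric weights that have an energy at every gain. All other such weights, including commuting positive definite ones arbitrarily close to the identity, give computationally universal dynamics (Theorem 2). The construction varies only the graph and the input, and uses no bias or source term.
- We show that the energy can also be lost in continuous time, already for the weights of [7, Theorem 1] (Proposition 2).

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves the threshold, Section 5 proves the dichotomy, and Section 6 treats the continuous flow.

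## 2 Related works

**Energies for GNNs.** Di Giovanni et al. [2] proved energy decay for residual graph convolutions in which the activation acts on the negative gradient, and [7] adapts this argument to framelets. Later work describes the limits of linear convolutions with fractional Laplacians [12] or general weights [17]. These results do not apply to a sum of separately activated bands, and we know of no earlier criterion for that case.

**Symmetric networks and universality.** Synchronous threshold networks with symmetric couplings have period at most two [5]. This extends to gradients of convex functions [15] and to analog networks [11], and our Proposition 1 is an instance of that theory. Lemma 1 removes the convexity assumption. It combines curvature inequalities in the manner of integral quadratic constraints [10].

Symmetric networks can become universal under other update schedules [4, 16], and a single nonconformist node can create period four [8]. Our circuits borrow two further ideas: a multiphase clock makes symmetric couplings directional, as in the parametron [6], and so do couplings that decrease along a wire [14]. In those settings the designer controls the schedule, the node rules or the couplings. Here all nodes run the same given rule synchronously. The main step, Lemma 3, uses the graph alone to select one frequency band at each node.

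## 3 Preliminaries

**Graphs and framelets.** As in [7], graphs are undirected and unweighted, with a loop at each of their $n$ nodes. Let $\widehat A=D^{-1/2}AD^{-1/2}$ and $\widehat L=I-\widehat A$. Because of the loops, the spectrum of $\widehat L$ lies in $[0,2)$. We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|_\infty$ for the largest absolute row sum. Node features are row vectors in $\mathbb R^c$.

With $x=\lambda/2^{J+2}$, the Haar filters with $J\ge1$ scales are
$$g_0(\lambda)=\prod_{j=0}^{J-1}\cos(2^jx),\qquad g_r(\lambda)=\sin(2^{r-1}x)\prod_{j=0}^{r-2}\cos(2^jx)\quad(1\le r\le J).$$
They are entire, positive on $(0,2]$, and satisfy $\sum_rg_r^2=1$. The framelet transforms are the symmetric matrices $\mathcal W_r=g_r(\widehat L)$.

**Framelet convolution.** An *activation* is a nondecreasing 1-Lipschitz function $\sigma$ with $\sigma(0)=0$, such as ReLU or tanh. Every activation satisfies the condition $x\sigma(x)\ge0$ of [7]. The framelet convolution is
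$$H(\ell+1)=\Phi(H(\ell)),\qquad \Phi(H)=\sum_{r=0}^J\mathcal W_r\,\sigma\big(\widehat A\,\mathcal W_rH\,W_r\big).\tag{1}$$
Throughout, the weights $W_r\in\mathbb R^{c\times c}$ are symmetric and shared across layers.

**Definition 1.** An *energy* for $\Phi$ is a continuous function $\mathcal F$ with $\mathcal F(\Phi(H))\le\mathcal F(H)$, where the inequality is strict unless $\Phi^2(H)=H$.

An energy excludes cycles of length greater than two. Period two must be allowed, since it already occurs for a graph convolution with a negative weight. If $\sigma$ is the identity, then $\Phi$ is self-adjoint and $\langle H,(I-\Phi^2)H\rangle$ is an energy. Any failure is therefore caused by the activation.

**Definition 2.** The weights are *aligned* if $W_r=W_0D_r$ for nonnegative diagonal matrices $D_r$. They are *nondegenerate* if each $W_r$ is invertible and $sW_r$ has no zero entry for any $s\in\{\pm1\}^c$.

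Almost all weights are nondegenerate, as are all invertible diagonal ones.

## 4 A generalized energy and its sharp threshold

Suppose that $W_r=WD_r$, where $W$ is symmetric and the $D_r$ are diagonal with arbitrary signs. Then
$$\Phi=\nabla\Psi\circ T,\qquad TH=\widehat AHW,\qquad \Psi(Z)=\sum_{r,i,k}\int_0^{(\mathcal W_rZ)_{ik}}\sigma\big((D_r)_{kk}\,s\big)\,ds.\tag{2}$$
The operator $T$ is self-adjoint, but $\Psi$ need not be convex.

**Lemma 1.** *Let $T$, $M_-\succeq0$ and $M_+\succ0$ be commuting self-adjoint operators. Let $\Psi$ be differentiable, with $\Psi(Z)+\frac12\langle Z,M_-Z\rangle$ and $\frac12\langle Z,M_+Z\rangle-\Psi(Z)$ both convex. For a joint eigenvalue $(a,\mu_-,\mu_+)$ of $(T,M_-,M_+)$, put $p=|a|\mu_+$ and $q=|a|\mu_-$. Suppose there are $\alpha,\alpha'\ge0$ such that every joint eigenvalue satisfies*
$$e:=(\alpha+\alpha')(1-pq)-2|\alpha q-\alpha'p|>0.\tag{3}$$
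*Then $\Phi=\nabla\Psi\circ T$ has an energy.*

*Proof.* Write $H_j=\Phi^j(H)$, $Z_j=TH_j$, $\delta=H_2-H_0$ and $\delta'=H_3-H_1$. Define
$$\mathcal E(H)=\langle H_1,Z_0\rangle-\Psi(Z_0)-\Psi(Z_1).$$
Since $T$ is self-adjoint,
$$B:=\mathcal E(H_0)-\mathcal E(H_1)=\Psi(Z_2)-\Psi(Z_0)-\langle\nabla\Psi(Z_0),Z_2-Z_0\rangle.$$
Let $R=M_-+M_+$ and $f(Z)=\Psi(Z)+\frac12\langle Z,M_-Z\rangle$. Then $f$ is convex and 1-smooth in the norm defined by $R$. By [13, Theorem 2.1.5],
$$f(Z')-f(Z)-\langle\nabla f(Z),Z'-Z\rangle\ge\tfrac12\big\|R^{-1/2}\big(\nabla f(Z')-\nabla f(Z)\big)\big\|^2.$$
Applying this to $Z_0,Z_2$ in both orders gives $B\ge Q$ and $\langle\delta',T\delta\rangle-B\ge Q$, where
$$2Q=\|R^{-1/2}(\delta'+M_-T\delta)\|^2-\langle T\delta,M_-T\delta\rangle.$$
Hence $2(\alpha-\alpha')B\ge2(\alpha+\alpha')Q-2\alpha'\langle\delta',T\delta\rangle$.

Expand the right side in a joint orthonormal eigenbasis, with $R_i$ the eigenvalues of $R$. Coordinate $i$ contributes $1/R_i$ times
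$$(\alpha+\alpha')(\delta_i'^2-pq\,\delta_i^2)+2a(\alpha\mu_--\alpha'\mu_+)\delta_i\delta_i'\ \ge\ k_i(\delta_i'^2-\delta_i^2)+e_i\delta_i^2.$$
Here $k_i=\alpha+\alpha'-|\alpha q-\alpha'p|$, and we used $2|\delta_i\delta_i'|\le\delta_i^2+\delta_i'^2$. Therefore
$$\mathcal F(H)=2(\alpha-\alpha')\mathcal E(H)+\sum_i k_i\delta_i^2/R_i$$
satisfies $\mathcal F(H)-\mathcal F(\Phi(H))\ge\sum_ie_i\delta_i^2/R_i$. ∎

**Proposition 1.** *With aligned weights, (1) has an energy for every graph and every activation.*

*Proof.* In (2) with $W=W_0$, the function $\Psi$ is convex with Lipschitz gradient. Apply Lemma 1 with $M_-=0$, $M_+$ a large multiple of $I$, $\alpha=1$ and $\alpha'=0$. ∎

We now turn to scalar band weights, the family studied in [7, Theorem 1]. Put $\gamma=g_0(2)^2$.

**Theorem 1.** *Let $W_0=w_0I$ with $w_0\ge2$, and let $W_r=w_1I$ for $r\ge1$. Then (1) has an energy for every graph and every activation if and only if*
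$$w_0w_1\ge-\frac1{\gamma(1-\gamma)}.\tag{4}$$
*For $J=1$ the right side is $-4/\sin^2(1/2)\approx-17.40$. If (4) fails, there is a cycle of length four for some connected graph and some piecewise linear activation.*

*Proof.* **Sufficiency.** By Proposition 1 we may assume $w_1<0$. Use (2) with $W=I$. The low-pass part of $\Psi$ is convex, with curvature at most $w_0\mathcal W_0^2$. The high-pass part is concave, with curvature at least $w_1(I-\mathcal W_0^2)$. By (4), we may take
$$M_+=w_0\mathcal W_0^2,\qquad M_-=\frac{I-\mathcal W_0^2}{w_0\gamma(1-\gamma)},\qquad \alpha=w_0\gamma,\qquad\alpha'=1/\alpha.$$
At frequency $\lambda\in[0,2)$, condition (3) becomes
$$(\alpha+\alpha^{-1})(1-\bar p\bar q)>2|\bar p-\bar q|,\qquad \bar p=\frac{|1-\lambda|\,g_0^2}{\gamma},\quad \bar q=\frac{|1-\lambda|(1-g_0^2)}{1-\gamma}.$$
Since $g_0$ is decreasing, $\bar q<1$. If also $\bar p<1$, then $1-\bar p\bar q>|\bar p-\bar q|$ and the condition holds.

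Suppose $\bar p\ge1$. From $1-g_0^2\le\sum_{j\ge3}(\lambda/2^j)^2=\lambda^2/48$ we get $\gamma\ge11/12$. Also $1-\gamma\ge\sin^2(1/4)>0.06$. On $[1,2]$ the function $\bar p$ increases strictly to $1$, because $(\log g_0^2)'\ge-\frac12\tan\frac14>-1$. Hence $\lambda<1$, and then $\lambda\le1-\gamma\le1/12$. It follows that $\bar p\le12/11$ and $\bar q<0.01$. As $\alpha\ge11/6$, the left side exceeds $2.3\cdot0.98$, while the right side is at most $24/11<2.2$.

**Necessity.** The channels decouple, so take $c=1$. Consider $K_{m,2m}$ with loops. The matrix $\widehat A$ has two eigenvectors that are constant on each side. The first is $\mathbf u=D^{1/2}\mathbf 1$, with eigenvalue $1$ and distinct positive values $u_1,u_2$. The second is $\mathbf v$, with values $v_1>0>v_2$ and eigenvalue $-a$, where $a=1-\frac1{m+1}-\frac1{2m+1}$.

Evaluate all filters at $1+a$, and set
$$p=w_0ag_0^2,\qquad q=|w_1|a(1-g_0^2),\qquad b_r=|w_1|ag_r\quad(r\ge1).$$
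If (4) fails, we can fix $m$ so large that $p>1$ and $pq>1$.

Let $\psi(0)=0$, and let $\psi$ have slope $1/(pq)$ on $\bigcup_r[b_r,b_r(1+p\epsilon)]$ and slope $0$ elsewhere. Put $F_1(x)=\sum_{r\ge1}g_r\psi(b_rx)$. For small $\epsilon>0$, the function $F_1$ vanishes on $[0,\epsilon]$, has slope $1/p$ on $[1,1+p\epsilon]$, and satisfies $F_1(1)=O(\epsilon)$. Put
$$F_0(x)=\max\{1+p\epsilon-px,\,-F_1(1)\},\qquad \phi(y)=g_0^{-1}F_0\big(-y/(w_0ag_0)\big).$$
The slopes of $\phi$ are $0$ and $1$. For small $\epsilon$ we have $F_0=-F_1(1)$ on $[1,\infty)$, so $F_0+F_1$ has the cycle
$$0\mapsto1+p\epsilon\mapsto\epsilon\mapsto1\mapsto0$$
inside $[0,2]$.

With $y_0=2(w_0+|w_1|)$, define for $i=1,2$
$$\sigma(w_0u_i+yv_i)=u_i+\phi(y)v_i\quad(|y|\le y_0),\qquad \sigma(yv_i)=\psi(y)v_i\quad(0\le y\le y_0).$$
If $\mathbf v$ is scaled to be small, this prescribes $\sigma$ on three short disjoint intervals, with slopes in $[0,1]$. Join the pieces linearly and extend by constants. The joining slopes are close to $1/w_0$, so $\sigma$ is an activation.

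For $H=\mathbf u+x\mathbf v$ with $x\in[0,2]$, the arguments of $\sigma$ in (1) are $w_0\mathbf u-w_0ag_0x\mathbf v$ and $b_rx\mathbf v$. Thus $\Phi(H)=\mathbf u+(F_0+F_1)(x)\,\mathbf v$, and $\Phi$ has a cycle of length four. ∎

**Remark 1.** For every $w_0>0$, an energy exists when $0<-w_0w_1<1/(1-\gamma)$. To see this, use Lemma 1 with $\alpha=w_0$, $\alpha'=|w_1|(1-\gamma)$, $M_+=\alpha I$ and $M_-=\alpha'I$. Note also that the sign of the high-pass weight plays no role in the linear statement [7, Theorem 1], whereas here it is decisive.

## 5 Universality of unaligned framelet convolutions

Write $\Phi_\beta$ for (1) with $\sigma=\tanh$ and weights $\beta W_r$, where $\beta>0$ is the *gain*. Aligned weights have an energy at every gain. This section proves a strong converse.

For an array $S=(S_0,\dots,S_J)$ of $n\times c$ matrices, put
$$H[S]=\sum_r\mathcal W_rS_r,\qquad Z_r[S]=\widehat A\,\mathcal W_rH[S]\,W_r.$$
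Then $\Phi_\beta(H[S])=H[\tanh(\beta Z[S])]$. We will construct orbits of $S\mapsto\operatorname{sgn}Z[S]$ along which the entries of $Z[S]$ stay away from zero.

To *join two copies of $\mathbb Z_m$ with density* $q\in[0,1]$ means to connect $i$ and $j$ when $(i+j\bmod m)<\lfloor qm\rfloor$. The two copies may coincide. Each node gains exactly $\lfloor qm\rfloor$ neighbours.

### 5.1 Isolating one band at each node

**Lemma 2.** *The products $g_rg_{r'}$, $0\le r\le r'\le J$, are linearly independent on every interval.*

*Proof.* By analyticity, a linear relation holds on all of $\mathbb R$. Evaluating at $0$ removes $g_0^2$. For $r\ge1$ we have $2^r\sin(x)\,g_r=1-\cos(2^rx)$, so $g_1,\dots,g_J$ are independent. These functions are odd and $g_0$ is even, so the odd part of the relation removes the terms $g_0g_r$. After multiplication by $\sin^2x$, the remaining products are trigonometric polynomials of the pairwise distinct degrees $2^r+2^{r'}$. ∎

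A *core* is a finite undirected graph $\Gamma$, with loops optional, in which each node $v$ carries a band $b(v)\in\{0,\dots,J\}$. Put $\omega_v=g_{b(v)}(1)>0$. We embed two copies $v^+,v^-$ of each core node in a larger graph. The rows $v^\pm$ of $S_{b(v)}$ are called *active*. All other rows of $S_0,\dots,S_J$ are *passive*.

**Lemma 3.** *For nondegenerate weights there are $C_0,\eta>0$ with the following property. Let $\Gamma$ be a core with degrees at most $\Delta$, and let $d\ge\max(C_0,\Delta^2)$ be an integer. There is a connected graph containing the nodes $v^\pm$, with at most $C_0d|\Gamma|$ nodes, degrees at most $2d$, and $\|\widehat A\|_\infty\le2$. There is also a 2-periodic sequence $S^*(t)$ of sign assignments to the passive rows. Whenever the passive rows of $S$ equal $S^*(t)$ and the active rows are $u_{v^\pm}\in[-1,1]^c$:*

*(a) the passive entries of $Z[S]$ have the signs $S^*(t+1)$ and modulus at least $\eta$;*

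*(b) the active row $v^\pm$ of $Z[S]$ equals*
$$\frac{\omega_v}{d}\Big[\sum_{v'\sim v}\omega_{v'}(u_{v'^+}+u_{v'^-})\,W_{b(v)}+\mathrm{err}\Big],\qquad|\mathrm{err}|_\infty\le C_0.\tag{5}$$

*If $W_0=I$, then $S^*$ is constant.*

*Proof.* All implied constants depend only on $J$ and the weights.

**Sign sequences.** Choose $s,s'\in\{\pm1\}^c$ maximizing $sW_0s'^\top$. Then $s'=\operatorname{sgn}(sW_0)$ and $s=\operatorname{sgn}(s'W_0)$. Let $s_0(t)$ alternate between them, and define $s_r(t+1)=\operatorname{sgn}(s_0(t)W_r)$. All these sequences are constant if $W_0=I$.

As $\lambda\to0$, the vector $y_\lambda(t)=\sum_rg_r(\lambda)s_r(t)$ tends to $s_0(t)$. By nondegeneracy, for all small $\lambda>0$,
$$\operatorname{sgn}(y_\lambda(t)W_r)=s_r(t+1)\quad\text{for all }r,t.\tag{6}$$
By Lemma 2, the products $g_rg_{r'}$ are independent on some finite set $\Lambda\subset(0,1)$ of such $\lambda$. So for each band $b$ there are real numbers $\mu^b_\lambda$ with
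$$\sum_{\lambda\in\Lambda}\mu^b_\lambda\,g_r(\lambda)g_{r'}(\lambda)=\begin{cases}\kappa&\text{if }r=r'\ne b,\\0&\text{otherwise.}\end{cases}\tag{7}$$
We take $\kappa>0$ so small that $|\mu^b_\lambda|\le1/|\Lambda|$.

**The graph.** Give each node $v^\pi$, $\pi=\pm1$, its own groups $(\lambda,e)$ for $\lambda\in\Lambda$ and $e=\pm1$. Each group is a copy of $\mathbb Z_d$. Call the groups and the singletons $\{v^\pi\}$ *classes*. Put $\theta_v=1-2\deg_\Gamma(v)/d$, which is at least $1/2$ for large $C_0$. Define a stochastic matrix $P$ on the classes as follows.

- A group $(\lambda,e)$ has weight $1-\lambda/2$ to itself and weight $\lambda/2$ to its partner $(\lambda,-e)$.
- The node $v^\pi$ has weight $1/d$ to each of $v'^+,v'^-$ for $v'\sim v$. It has weight $\frac{\theta_v}2\big(|\Lambda|^{-1}+e\pi\mu_\lambda^{b(v)}\big)$ to its own group $(\lambda,e)$.

Join groups with the densities given by $P$. Join $v^\pi$ to $v'^+$ and $v'^-$ for $v'\sim v$, and to $\lfloor dP(v^\pi,G)\rfloor$ nodes of each of its groups $G$. Finally add all loops and the edges of one path through all nodes.

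Every degree is $d+O(1)$, so $\|\widehat A\|_\infty\le2$. The numbers of neighbours of a node in the classes differ from the corresponding row of $dP$ by $O(1)$ in total. If $E$ is the node-by-class indicator matrix, this gives $\|\widehat AE-EP\|_\infty=O(1/d)$. Telescoping yields $\|\widehat A^jE-EP^j\|_\infty=O(2^j/d)$. Hence the entire functions $f_{rr'}(z)=z\,g_r(1-z)g_{r'}(1-z)$ satisfy
$$\|f_{rr'}(\widehat A)E-Ef_{rr'}(P)\|_\infty=O(1/d).$$
Now $Z_r[S]=\sum_{r'}f_{rr'}(\widehat A)S_{r'}W_r$. For $S$ constant on classes with entries in $[-1,1]$, we may therefore replace $\widehat A$ by $P$ at an entrywise cost of $O(1/d)$.

**The update.** Let $S_r^*(t)$ equal $e\,s_r(t)$ on each group $(\lambda,e)$. At $v^\pi$ with $r\ne b(v)$, let it equal $\pi\operatorname{sgn}(s_r(t-1)W_r)$.

Call a vector *odd* if it is supported on the nodes $v^\pi$ and changes sign with $\pi$. The matrix $P$ annihilates odd vectors. Since $f_{rr'}(0)=0$, the passive rows at the nodes $v^\pi$ contribute nothing.

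Let $\chi_\lambda$ equal $e$ on all groups $(\lambda,e)$ and vanish elsewhere. Then $P\chi_\lambda=(1-\lambda)\chi_\lambda+m_\lambda$, where $m_\lambda(v^\pi)=\pi\theta_v\mu_\lambda^{b(v)}$ defines an odd vector. Consequently
$$f_{rr'}(P)\chi_\lambda=g_r(\lambda)g_{r'}(\lambda)\big((1-\lambda)\chi_\lambda+m_\lambda\big).$$
On a group $(\lambda,e)$, the group rows thus contribute $e(1-\lambda)g_r(\lambda)\,y_\lambda(t)W_r$ to $Z_r$. At $v^\pi$, by (7), they contribute $\pi\theta_v\kappa\,s_r(t)W_r$ if $r\ne b(v)$, and zero if $r=b(v)$.

Finally, let $U_{r'}$ be the active part of $S_{r'}$. The matrix $P^jU_{r'}$ is supported on the nodes $v^\pi$ and has entries of modulus at most $(2\Delta/d)^j$. Since $\Delta^2\le d$,
$$f_{rr'}(P)U_{r'}=g_r(1)g_{r'}(1)\,PU_{r'}+O(1/d).$$
Summing over $r'$ gives (b). The active contribution to any entry is $O(d^{-1/2})$, so (6) and nondegeneracy give (a) for large $C_0$. ∎

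### 5.2 Threshold networks and a clock

A *typed network* is a finite set of neurons with states $\xi_v\in\{\pm1\}$, thresholds $h_v$, and couplings $q_{vv'}=q_{v'v}\ge0$. Each neuron has a type $(b(v),k(v))$, consisting of a band and a channel. Its input is
$$I_v(\xi)=h_v+\sum_{v'}q_{vv'}\,(W_{b(v)})_{k(v')k(v)}\,\xi_{v'}.$$
We write $\xi\to\xi'$ if $\xi'_vI_v(\xi)>0$ for all $v$. A family of typed networks is *bounded* if its degrees are bounded and its thresholds and couplings come from a finite set.

**Lemma 4.** *Fix nondegenerate weights and a bounded family. There are $C,\eta'>0$ such that every member with $N$ neurons has the following realization. There is a connected graph with at most $CN$ nodes, degrees at most $C$, and $\|\widehat A\|_\infty\le2$. It carries sign arrays $S(\xi,t)$ that are injective in $\xi$ and 2-periodic in $t$. If $\xi\to\xi'$, then $Z[S(\xi,t)]$ has the signs $S(\xi',t+1)$, and its entries have modulus at least $\eta'$.*

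*Proof.* Represent $\xi_v$ by the vector $u_v\in\{\pm1\}^c$ with entry $\xi_v$ in position $k(v)$ and $+1$ elsewhere. Entry $k(v)$ of $\sum_{v'}q_{vv'}u_{v'}W_{b(v)}$ differs from $I_v(\xi)$ by a constant. As $W_{b(v)}$ is invertible, there is a vector $z_v$ such that, for every $\xi$, adding $z_vW_{b(v)}$ makes this entry equal to $I_v(\xi)$ and all other entries at least $1$.

We supply $z_v$ through extra nodes. Write $z_v=\sum_{s\in\{\pm1\}^c}q_{vs}s$ with $q_{vs}\ge0$. Give $v$ one private node of band $0$ for each $s$, with state $u_s=s$ and coupling $q_{vs}$. Couple these private nodes to one another, loops included, by
$$q_{ss'}=R\,(1+\epsilon\,sW_0^{-1}s'^\top).$$
These couplings are symmetric, and they are nonnegative for small $\epsilon>0$. Moreover $\sum_{s'}q_{ss'}s'W_0=2^cR\epsilon\,s$. For large $R$ this dominates the input from $v$.

In the enlarged network, $\xi\to\xi'$ therefore implies that the vectors $u'$ representing $\xi'$ satisfy
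$$u_v'=\operatorname{sgn}\Big(\sum_{v'}q_{vv'}u_{v'}W_{b(v)}\Big)$$
at every node. Only finitely many local situations occur in the family, so the entries of these sums are uniformly bounded away from zero.

Scale all couplings so that $q_{vv'}\le\omega_v\omega_{v'}$. Form a core by replacing each node with a copy of $\mathbb Z_m$ and joining the copies with densities $q_{vv'}/(\omega_v\omega_{v'})$. Apply Lemma 3, placing $u_v$ in all active rows that come from $v$. The bracket in (5) becomes
$$\frac{2m}{\omega_v}\sum_{v'}q_{vv'}u_{v'}W_{b(v)}+O(1),$$
with an error bound independent of $m$, $d$ and $N$. Fix $m$ large, and then fix $d$. ∎

The next lemma is the only place where the failure of alignment is used.

**Lemma 5.** *Let the weights be nondegenerate and not aligned. There are channels $i,k$, possibly equal, with $(W_0)_{ik}\ne0$, and a typed network with zero thresholds and a 4-periodic orbit. Along this orbit, some neuron of channel $i$ and some neuron of channel $k$ have least period four.*

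*Proof.* Choose $r,k$ such that the $k$-th column $a'$ of $W_r$ is not a nonnegative multiple of the $k$-th column $a$ of $W_0$. Both columns are nonzero.

Suppose first that $a_ia_i'<0$ for some $i$. Couple two neurons of types $(r,k)$ and $(0,i)$. Their update is $(\xi_1,\xi_2)\mapsto(\operatorname{sgn}(a'_i)\xi_2,\operatorname{sgn}(a_i)\xi_1)$. Its square is $-I$, which proves the claim.

Otherwise the vectors of absolute values $|a|$ and $|a'|$ are not proportional. So $|a_ia'_j|>|a_ja'_i|$ for some $i,j$, and we can choose $\tau>0$ with $\tau|a_i|>|a_j|$ and $|a_j'|>\tau|a_i'|$. Form a ring of four neurons of types $(0,i),(0,k),(r,j),(r,k)$, with couplings
$$q_{12}=\tau,\qquad q_{23}=1,\qquad q_{34}=1-\epsilon,\qquad q_{41}=(1+\epsilon)\tau.$$
By symmetry of the weights, the inputs are
$$\begin{aligned}I_1&=a_i(q_{41}\xi_4+q_{12}\xi_2),& I_2&=q_{12}a_i\xi_1+q_{23}a_j\xi_3,\\ I_3&=a_j'(q_{23}\xi_2+q_{34}\xi_4),& I_4&=q_{34}a_j'\xi_3+q_{41}a_i'\xi_1.\end{aligned}$$
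For small $\epsilon>0$ the first term dominates in each. Thus $(\operatorname{sgn}(a_i)\xi_1,\xi_2,\operatorname{sgn}(a_j')\xi_3,\xi_4)$ is shifted cyclically. Start it at $(1,-1,-1,-1)$. ∎

We call this network the *clock*. Its orbit can be shifted in time or negated.

### 5.3 The dichotomy

A *Boolean network of degree $K$* is a map $f:\{0,1\}^N\to\{0,1\}^N$ in which each output bit reads between $1$ and $K$ input bits, and each input bit is read at most $K$ times.

**Theorem 2.** *Let the weights be nondegenerate. Exactly one of the following holds.*

*(i) The weights are aligned, and $\Phi_\beta$ has an energy on every graph for every $\beta>0$.*

*(ii) For every $K$ there are $C,\rho,\beta_0>0$ as follows. For each Boolean network $f$ of degree $K$ on $N$ bits, there is a connected graph with at most $CN$ nodes and degrees at most $C$. Its feature space contains disjoint closed $|\cdot|_\infty$-balls $B_x$, $x\in\{0,1\}^N$, of radius $\rho$. For all $\beta\ge\beta_0$, the map $\Phi_\beta^4$ is $\frac12$-Lipschitz on $B_x$ and sends it into the interior of $B_{f(x)}$.*

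*Proof.* Proposition 1 covers aligned weights. Statement (ii), applied to a cyclic shift of three bits, produces a cycle of length greater than two, so it excludes (i). It remains to prove (ii) for unaligned weights.

**The circuit.** Arrange gates in four layers, indexed modulo four.

- Layer $V_0$ holds the $2N$ literals of $x$.
- Layer $V_1$ copies $V_0$.
- Layer $V_2$ has one AND gate for each output bit and each assignment of the inputs of that bit.
- Layer $V_3$ computes the $2N$ literals of $f(x)$ by OR gates, and $V_0$ copies $V_3$.

Each gate $v$ is on when at least $\tau_v\ge1$ of its inputs are on. Each gate meets at most $M=M(K)$ wires.

Take $i,k$ from Lemma 5 and put $w=(W_0)_{ik}$. Give even layers type $(0,i)$ and $\epsilon_v=1$. Give odd layers type $(0,k)$ and $\epsilon_v=\operatorname{sgn}w$. Encode the value $z_v\in\{0,1\}$ of a gate as $\xi_v=\epsilon_v(2z_v-1)$, and give each wire the coupling $1/|w|$. A neighbouring gate $v'$ then contributes $2z_{v'}-1$ to $\epsilon_vI_v$.

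**Clocking.** Let $v\in V_\ell$. Let $\zeta(t)$ be the state of a clock neuron of least period four, of channel $k$ if $\ell$ is even and of channel $i$ otherwise. Attach four private clocks to $v$ through this neuron, with coupling $M/|w|$. Advance the $j$-th clock by $j$ steps, $0\le j\le3$, and multiply its state by $\epsilon_v\operatorname{sgn}(w)\zeta(\ell-1+j)$. Scale up the internal couplings of the clocks so that $v$ cannot disturb them.

The clocks contribute
$$M\sum_{j=0}^3\zeta(\ell-1+j)\zeta(t+j)=M\big(4-2\nu_v(t)\big)$$
to $\epsilon_vI_v$, where $\nu_v(t)$ counts the negative terms. Since $\zeta$ has least period four, $\nu_v(t)=0$ exactly when $t+1\equiv\ell\pmod4$. Choose the threshold so that
$$\tfrac12\epsilon_vI_v=\sum_{v'\sim v}z_{v'}-\tau_v+\tfrac12-M\nu_v(t),$$
with the sum over neighbouring gates. This quantity is never zero.

Suppose that at time $t$ all gates outside $V_t$ are off. A gate of $V_{t+1}$ then sees its inputs in $V_t$ and zeros in $V_{t+2}$, so it computes correctly. Every other gate is off at time $t+1$. Let $\xi(x)$ be the time-zero state with $x$ in $V_0$ and all other gates off. We have obtained a bounded family of typed networks with
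$$\xi(x)=\xi^0\to\xi^1\to\xi^2\to\xi^3\to\xi^4=\xi(f(x)),$$
in which $\xi^1$ determines $x$.

**Finite gain.** Apply Lemma 4. The filters are entire and $\|\widehat A\|_\infty\le2$, so the norms $\|\mathcal W_r\|_\infty$ are uniformly bounded. Hence there is a uniform $\rho>0$ such that, within distance $\rho$ of $H[S(\xi^t,t)]$, all entries of $\widehat A\mathcal W_rHW_r$ keep their signs and have modulus at least $\eta'/2$.

On this ball, $\Phi_\beta$ is within $O(e^{-\beta\eta'})$ of $H[S(\xi^{t+1},t+1)]$ and has Lipschitz constant $O(\beta e^{-\beta\eta'})$. Choose $\beta_0$ so that these are below $\rho$ and $1/2$ for $\beta\ge\beta_0$. Let $B_x$ be the ball about $H[S(\xi(x),0)]$. The signs of $\widehat A\mathcal W_rHW_r$ on $B_x$ determine $\xi^1$, and hence $x$, so the balls are disjoint. ∎

**Corollary 1.** *Fix nondegenerate unaligned weights and any sufficiently large $\beta$. On connected graphs of bounded degree:*

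*(a) $\Phi_\beta$ has attracting cycles of length $2^{\Omega(n)}$ on suitable graphs with at most $n$ nodes;*

*(b) given the graph and a rational $H(0)$, deciding whether $H(\ell+4)-H(\ell)\to0$ is PSPACE-hard.*

*Proof.* If $x$ lies on a cycle of $f$ of length $L$, then $\Phi_\beta^{4L}$ contracts $B_x$ into its interior. The resulting attracting orbit visits $L$ disjoint balls.

For (a), use the counter
$$y_1'=y_1,\qquad x_j'=x_j\oplus y_j,\qquad y_{j+1}'=x_j\wedge y_j$$
on $2N$ bits, with $y_1=1$. The bit $x_j$ alternates over the times when $y_j=1$, so $y_{j+1}$ is on half as often as $y_j$. The eventual period is therefore a multiple of $2^{N-1}$.

For (b), take a linear-space Turing machine that decides quantified Boolean formulas. Make it freeze on acceptance and flip one bit forever on rejection. With one block of bits per tape cell, it is a Boolean network of fixed degree. The graph of Theorem 2 is assembled from finitely many fixed gadgets in polynomial time. A rational point of $B_x$ is found by truncating the power series of the filters. On acceptance, the orbit converges to a fixed point of $\Phi_\beta^4$ along every fourth layer. On rejection, $H(4\ell)$ eventually alternates between two disjoint compact balls. ∎

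**Remark 2.** Alignment is very restrictive. If $W_0$ has no zero off-diagonal entry, symmetry forces aligned weights to be nonnegative multiples of $W_0$. Sharing eigenvectors is not enough: the weights
$$W_0=I_2,\qquad W_r=\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}\quad(r\ge1)$$
are universal at large gain for every $0<\epsilon<1$.

Some nondegeneracy is needed. If $W_r=a_r^\top a_r$ with $a_r\in\{\pm1\}^c$, then $\Phi_\beta(H)=\sum_r\mathcal W_r\tanh(\beta\mathcal W_r\widehat AHa_r^\top)a_r$. This is the gradient of a convex function evaluated at $\widehat AH$, so it has an energy even when the weights are unaligned.

**Remark 3.** The spectral framelet convolution $H\mapsto\sigma\big(\sum_r\mathcal W_r\operatorname{diag}(\theta_r)\mathcal W_rHW\big)$ of [19], with $W$ symmetric, has an energy for all filters $\theta_r$ by Lemma 1. The parallel between the spectral and spatial models drawn in [7] therefore does not survive the activation.

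## 6 The continuous flow

The convolution (1) is the unit Euler step of
$$\dot H=-H+\Phi(H).\tag{8}$$
Without activation, this is the gradient flow of [7, Proposition 3]. We show that the loss of the energy is not only an effect of the step size, by embedding an excitatory–inhibitory oscillator of Wilson–Cowan type [18].

**Proposition 2.** *Let $c=1$, $W_0=1$, and $W_r=\lambda^W<0$ for $r\ge1$. There is a connected graph on which, for all large $\beta$, the flow (8) with $\Phi=\Phi_\beta$ has a compact forward-invariant set with nonempty interior and no equilibrium. Hence no continuous function strictly decreases along all nonconstant solutions.*

*Proof.* If $\dot S=-S+\tanh(\beta Z[S])$, then $H[S]$ solves (8). Take a core with a set $X$ of $\lfloor m/g_0(1)\rfloor$ nodes of band $0$ and a set $Y$ of $\lfloor2m/g_1(1)\rfloor$ nodes of band $1$. Join each node of $X$ to all of $X\cup Y$, and add no other edges.

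Let $x$ and $y$ be the averages of the active entries over $X$ and $Y$, and put $z=x+2y$. The bracket in (5) equals $2mz+O(1)$ on $X$ and $2m\lambda^Wx+O(1)$ on $Y$.

Put $\epsilon=1/100$. Fix $m$ large, then $d$, then a small $\rho>0$. Let $\mathcal Q$ consist of the arrays with entries in $[-1,1]$ whose passive entries are within $\rho$ of the constant $S^*$. By Lemma 3, for large $\beta$ the set $\mathcal Q$ is forward invariant, and on it
$$\dot x=-x+\phi,\qquad\dot z=-z+\phi-2\psi,\qquad|\phi|,|\psi|\le1.$$
Here $|\phi-\operatorname{sgn}z|\le\epsilon$ if $|z|\ge\epsilon$, and $|\psi-\operatorname{sgn}x|\le\epsilon$ if $|x|\ge\epsilon$.

Set $L_1=5x+4z$ and $L_2=6x-3z$.

- If $L_1=\frac12\ge|L_2|$, then $39z=6L_1-5L_2\ge\frac12$. Hence $\dot L_1=-L_1+9\phi-8\psi>0$.
- If $L_2=\frac12\ge|L_1|$, then $39x=3L_1+4L_2\ge\frac12$. Hence $\dot L_2=-L_2+3\phi+6\psi>0$.

The cases with opposite signs are symmetric. So $\mathcal Q'=\mathcal Q\cap\{\max(|L_1|,|L_2|)\ge\frac12\}$ is forward invariant.

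At an equilibrium in $\mathcal Q$ we have $x=\phi$ and $z=\phi-2\psi$. If $|x|\ge\epsilon$, then $z$, and hence $\phi$, has the sign opposite to $x$, which is impossible. Thus $|\phi|=|x|<\epsilon$, which forces $|z|<\epsilon$. So $\mathcal Q'$ contains no equilibrium.

The set $H[\mathcal Q']$ is compact and forward invariant. It has nonempty interior because $S\mapsto H[S]$ is linear and onto. If $H[S]$ were an equilibrium for some $S\in\mathcal Q'$, then $Z[S(t)]$ would be constant and $S(t)$ would converge to an equilibrium in $\mathcal Q'$. Finally, a continuous function cannot strictly decrease along the solution that starts at its minimizer on $H[\mathcal Q']$. ∎

## 7 Concluding remarks

We have determined how far the energy description of framelet convolutions extends beyond the linear model. For scalar weights with $w_0\ge2$, it holds exactly up to the threshold (4). For nondegenerate matrix weights, it holds at all gains exactly when the bands share one weight matrix up to positive column scalings, and every other choice is universal at large gain.

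Some cases remain open. The example in Theorem 1 uses a specially chosen activation, so ReLU or tanh alone may tolerate more negative weights. We also do not know the exact threshold for $w_0<2$. Theorem 2 relies on saturation and does not cover ReLU, and its gain and degree bounds are large constants. In continuous time we have treated only scalar weights of opposite signs.
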